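# The Limits of Discount Factor Reduction in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Summary

Mustafin et al. (2025) lower the discount factor $\gamma$ of a Markov Decision Process (MDP) by a geometric transformation that leaves all advantages unchanged. This improves the guarantees for Policy Iteration (PI) and Value Iteration (VI). We determine how much any such transformation can achieve in the worst case, even if it only has to preserve the signs of the advantages.

## Contribution(s)

1. For $n$ states and $m$ actions, we show that the best attainable horizon $1/(1-\gamma)$ is $2^{n^{\Theta(nm)}}$ in the worst case.
   **Context:** Lower bounds on the number of PI steps yield only singly exponential lower bounds on the horizon.
2. We show that two states already force a doubly exponential horizon.
   **Context:** PI solves every two-state MDP in at most $m$ steps (Mustafin et al., 2025).
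3. We construct MDPs with two actions per state whose PI dynamics require horizon $2^{n^{\Omega(n^2)}}$.
   **Context:** The construction uses results of Håstad (1994) and of Alon, Moitra and Sudakov (2012).

## Abstract

Call two MDPs equivalent if every policy has the same improving actions in both. We show that every MDP with $n\ge2$ states and $k\ge2$ actions per state is equivalent to one with $\log\frac1{1-\gamma}\le n^{O(n^2k)}$. For all sufficiently large $nk$, we construct MDPs such that every equivalent MDP has $\log\frac1{1-\gamma}\ge n^{\Omega(n^2k)}$. Thus no transformation that preserves improving actions can make even the logarithm of the horizon polynomial in the numbers of states and actions. This remains true with only two states, or with only two actions per state.

## 1 Introduction

### 1.1 History of the Subject and Previous Works

Most guarantees for MDP algorithms depend on the horizon $H=1/(1-\gamma)$. For PI, Ye (2011), Hansen et al. (2013) and Scherrer (2013) proved bounds that are nearly linear in $H$. The interior point method of Ye (2005) runs in time polynomial in $\log H$ and the numbers of states and actions.

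For these algorithms, some dependence on the horizon is necessary. PI can take exponentially many steps (Fearnley, 2010; Hollanders et al., 2012), even on deterministic MDPs (Zhong and Ye, 2026). Kaul and Végh (2026) prove an exponential lower bound for path-following methods, on an MDP with a doubly exponential horizon. Their result concerns the central path of that MDP, rather than other MDPs with the same improving actions.

Mustafin et al. (2025) observed that the discount factor is partly a matter of representation. They define an effective discount factor through an advantage-preserving transformation and substitute it into the bounds for PI and VI.

Related questions arise in discrete geometry. Goodman, Pollack and Sturmfels (1990) showed that some order types in fixed dimension require doubly exponential coordinates; see also Mnëv (1988) and McDiarmid and Müller (2013). Our two-state construction adapts the repeated squaring used in this line of work. The improving actions of an MDP define a unique-sink orientation. Foniok et al. (2014) count the orientations that arise from several classes of matrices, and Klaus (2014) relates MDPs to one of these classes, the hidden K-matrices.

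### 1.2 Motivation and Contribution

We ask how far the discount reduction of Mustafin et al. can be taken. We allow any transformation that keeps the improving actions of every policy. It may change all rewards and transition probabilities, and it need not be efficiently computable.

Counting PI steps cannot answer this question. There are only $k^n$ policies, so such arguments leave open the possibility that $\log H$ can always be made polynomial. Frank and Tardos (1987) obtained a reduction of this kind for linear objective functions. A strongly polynomial analogue for the discount factor, followed by the algorithm of Ye (2005), would solve all discounted MDPs in strongly polynomial time.

We show that no such analogue exists. With $m=nk$ denoting the total number of actions, our results are:

- The worst case of the best attainable $\log\log H$ is $\Theta(nm\log n)$, with constants independent of $n$ and $k$ (Theorem 3.2).
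- For two states, the best attainable horizon can be $2^{2^{\Omega(m)}}$ (Theorem 4.3).
- For two actions per state, the lower bound applies to every transformation that preserves the steps of PI (Corollary 3.3).

We know of no earlier superpolynomial lower bound on the best attainable $\log H$. Planar constructions perform one squaring per constant number of points, which here gives $\log\log H=\Omega(m)$. Our main construction obtains $\Omega(\log n)$ squarings per *transition probability*. The examples necessarily have very long encodings, so the result concerns bounds in terms of $n$ and $m$ alone.

## 2 Mathematical setting

### 2.1 Basic MDP setting

Each action $a$ belongs to one state $\mathrm{st}(a)$ and has a reward $r^a$ and a transition distribution $p^a$. The discount factor lies in $(0,1)$. Logarithms are binary, and $\mathbf e_i$ denotes a unit vector. The advantage of $a$ is the affine function
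$$\mathrm{adv}(a,V)=r^a+\gamma\sum_i p^a_iV(i)-V(\mathrm{st}(a)).$$
A policy $\pi$ contains one action for each state. Its value $V^\pi$ is the unique common zero of the advantages of its actions. We write $\mathrm{adv}(a,\pi)=\mathrm{adv}(a,V^\pi)$ and call $a$ **improving** if this number is positive. The MDP is **nondegenerate** if $\mathrm{adv}(a,\pi)\neq0$ whenever $a\notin\pi$. Howard's PI switches every state that has an improving action to an action of largest advantage.

If $\pi'$ is obtained from $\pi$ by switching state $s$ to action $a$, then
$$V^{\pi'}-V^\pi=\mathrm{adv}(a,\pi)\,(I-\gamma P_{\pi'})^{-1}\mathbf e_s. \tag{1}$$

We specify MDPs by families of affine functions $f_a$ on $\mathbb R^n$, one for each action. A family is **regular** if each $f_a$ has nonnegative coefficients outside the coordinate $\mathrm{st}(a)$ and a negative sum of coefficients. Constant terms are not counted. A family is **realizable** if it becomes regular after an invertible affine change of variables and multiplication of each function by a nonzero constant.

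**Lemma 2.1.**

1. *Every regular family is, up to positive factors, the family of advantages of an MDP. The discount factor can be taken to be $\gamma$ if all coefficients are at least $-1$ and all coefficient sums are at most $\gamma-1$.*
2. *Let $(f_a(y))$ and $(f_b(z))$ be realizable families on disjoint sets of states, and let $\psi_b$ be arbitrary affine functions. Then the functions $f_a(y)$ and $f_b(z)+\psi_b(y)$ together form a realizable family.*

*Proof.* See Appendix A.1. ∎

For a realizable family, $f_a(\pi)$ denotes the value of $f_a$ at the common zero of the functions in $\pi$.

### 2.2 External results

We use three published results.

**Fact A (Håstad, 1994).** For every sufficiently large power of two $L$, there is a function $F:\{\pm1\}^L\to\{\pm1\}$ with the following property. With $\xi_0=1$, the system
$$F(\xi)\sum_{i=0}^L\xi_iy_i>0\qquad\text{for all }\xi\in\{\pm1\}^L$$
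is solvable, and every integer solution has $\max_i|y_i|\ge L^{L/3}$.

**Fact B (Alon et al., 2012, Theorem 2.6).** There is an integer $C_0\ge2$ such that, for every sufficiently large $N$ of the form $C_0^{2j}$, some graph on $N$ vertices has at least $N^2/3$ edges and is an edge-disjoint union of at most $N^{1.1}$ induced matchings.

**Fact C (Basu and Roy, 2010).** Consider $S$ polynomials in $\ell$ variables, of degree at most $D$, where $D\ge2$, with integer coefficients of at most $\tau$ bits. Every sign vector they attain on $\mathbb R^\ell$ is attained at a point of norm at most $2^{(\tau+\log S)D^{O(\ell)}}$.

## 3 Transformations of the Discount Factor $\gamma$

**Definition 3.1.** Two MDPs with the same states and actions are **equivalent** if $\mathrm{adv}(a,\pi)$ has the same sign in both, for all $a$ and $\pi$. Let $H^*(\mathcal M)$ be the infimum of the horizons of the MDPs equivalent to $\mathcal M$.

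By (1), a switch has negative advantage exactly when the reverse switch is improving. Equivalence therefore means that every policy has the same improving actions.

This definition covers the safe transformations of Mustafin et al. They may lower an action's own coefficient below $-1$, but they keep it above $-2$. Halving all action vectors then gives an MDP, so $1/(1-\gamma_{\rm eff})\ge H^*(\mathcal M)/2$.

**Theorem 3.2.** *There are constants $c,C,m_0>0$ such that the following holds for all $n,k\ge2$ with $m=nk\ge m_0$. Every MDP $\mathcal M$ with $n$ states and $k$ actions per state satisfies*
$$\log H^*(\mathcal M)\le n^{Cnm}.$$
*Some such MDP, nondegenerate and with rational data, satisfies*
$$\log H^*(\mathcal M)\ge n^{cnm}.$$

*Proof.* The upper bound is proved in Appendix A.2. For $n$ above an absolute constant, the lower bound is Theorem 5.1. For the remaining $n$ it follows from Theorem 4.3, because states and actions can be added without decreasing $H^*$ (Appendix A.3). ∎

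**Corollary 3.3.** *There are MDPs with $n$ states and two actions per state such that any MDP on which Howard's PI makes the same step from every policy has horizon at least $2^{n^{\Omega(n^2)}}$. If its discount factor is rational, the denominator has $n^{\Omega(n^2)}$ bits.*

*Proof.* With two actions per state, the step from $\pi$ identifies the improving actions of $\pi$. The denominator of $\gamma$ is at least $1/(1-\gamma)$. ∎

The discount factor enters both of our constructions through one inequality.

**Lemma 3.4.** *In an MDP with horizon $H$, let $\pi'$ be obtained from $\pi$ by switching one state to action $a$. If $\mathrm{adv}(b,\pi)$ and $\mathrm{adv}(b,\pi')$ have opposite signs, then*
$$|\mathrm{adv}(b,\pi)|\le H\,|\mathrm{adv}(a,\pi)|.$$

*Proof.* The entries of $(I-\gamma P_{\pi'})^{-1}\mathbf e_s$ lie in $[0,H]$. By (1), the advantage of $b$ changes by $\mathrm{adv}(a,\pi)$ times a difference of two numbers in $[0,H]$. Since the sign changes, $|\mathrm{adv}(b,\pi)|$ is at most the size of this change. ∎

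Given a realizable family $f$, take the MDP supplied by Lemma 2.1 and perturb it to a nondegenerate rational MDP $\mathcal M_f$, keeping the signs of all nonzero advantages. This is possible because, for $a\notin\pi$, the advantage $\mathrm{adv}(a,\pi)$ is a nonzero linear function of the rewards.

In any MDP equivalent to $\mathcal M_f$, we can then choose $f'_a=\pm\mathrm{adv}(a,\cdot)$ so that
$$\operatorname{sign}f'_a(\pi)=\operatorname{sign}f_a(\pi)\quad\text{whenever }f_a(\pi)\ne0\text{ or }a\in\pi. \tag{2}$$

## 4 Lower Bound in Two-State MDPs

### 4.1 Sign systems

A **sign system** in $\mathbb R^d$ consists of finite indexed families of linear **forms** and of nonzero vectors called **tests**. Some pairs $(x,t)$ of a form and a test with $x(t)\ne0$ are **marked**. A **copy** of the system consists of forms $x'$ and vectors $t'$ such that:

- each $t'$ has the same coordinate signs as $t$, including zeros;
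- each nonzero coefficient of $x$ has the same sign in $x'$;
- $x'(t')$ has the sign of $x(t)$ for every marked pair.

All our systems contain the form $\phi=z_1+\dots+z_d$. We normalize copies by positive rescaling of the coordinates so that $\phi'=\phi$. A property is **forced** if it holds in every normalized copy. Multiplying a test by a nonzero constant does not affect what is forced.

An **edge** from $i$ to $j$ with **gain** $\beta\ne0$ is the test $\mathbf e_i-\beta\mathbf e_j$. Traversed backwards, it has gain $1/\beta$. In a copy it is, up to scaling, an edge whose gain $\beta'$ has the same sign as $\beta$.

If $\beta>0$, the **weight** of the edge is $\log\beta$. Marking the edge with $\phi$ forces the sign of a nonzero weight. The gain of a cycle is the product of the gains of its edges. It is unchanged by rescaling coordinates.

The next lemma is the usual cycle certificate for inequalities in two variables (Shostak, 1981).

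**Lemma 4.1.** *Suppose that some edges form a simple cycle of gain $\Gamma\ne1$. One additional form, supported on the cycle and marked with its edges, forces the sign of $\Gamma-1$.*

*Proof.* Write the edges as $t_i=\mathbf e_{j_{i-1}}-\beta_i\mathbf e_{j_i}$ for $1\le i\le\ell$, where $j_\ell=j_0$. With $b_i=\beta_1\cdots\beta_{i-1}$,
$$\sum_i b_it_i=(1-\Gamma)\mathbf e_{j_0}.$$
Hence the $t_i$ form a basis of the coordinate subspace of the cycle. Define $x$ by $x(t_i)=1/b_i$, so that $(1-\Gamma)x(\mathbf e_{j_0})>0$. In a copy, every $b_i'x'(t_i')$ is positive. The same identity gives $(1-\Gamma')x'(\mathbf e_{j_0})>0$, and $x'(\mathbf e_{j_0})$ has the sign of $x(\mathbf e_{j_0})$. ∎

**Lemma 4.2.** *Suppose that edges $1\to2$ and $1\to3$ have positive gains whose sum is less than $1$. One test and two forms on these three coordinates force this inequality.*

*Proof.* Let the gains be $\beta_2,\beta_3$. Choose $\beta_j<\theta_j<\alpha_j$ with $\alpha_2+\alpha_3<1$. Add the test $t=\mathbf e_1-\alpha_2\mathbf e_2-\alpha_3\mathbf e_3$ and mark it with $\phi$.

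For $\{j,l\}=\{2,3\}$, add the form $\theta_jz_1+z_j-\nu z_l$ with small $\nu>0$. It is positive on the edge $1\to j$ and negative on $t$. Mark both pairs. In a copy, scale the form so that its coefficient at $z_j$ is $1$. Then $\beta_j'<\theta_j'<\alpha_j'-\nu'\alpha_l'<\alpha'_j$, and $\alpha_2'+\alpha_3'<1$. ∎

### 4.2 The construction

**Theorem 4.3.** *For all sufficiently large $k$, there is a nondegenerate rational MDP with two states and $k$ actions per state such that $\log H^*\ge2^{\Omega(k)}$.*

*Proof.* We first build a sign system in $\mathbb R^3$, with indices taken modulo $3$.

**Repeated squaring.** Let $T$ be even. For $0\le\ell\le T$, level $\ell$ consists of three edges $i\to i+1$ of gain $b_\ell$, where $b_0=1/4$ and $b_{\ell+1}=b_\ell^{-3}$. Let $B_\ell$ be the product of their gains in a copy.

Add an edge $1\to3$ of gain $1/4$. In a copy, let its gain be $\alpha'$ and let the level-$0$ gains be $\beta_1',\beta_2',\beta_3'$. Using Lemma 4.2, Lemma 4.1 and $\phi$, respectively, force
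$$\beta_1'+\alpha'<1,\qquad \beta_1'\beta_2'<\alpha',\qquad \beta_2',\beta_3'<1.$$
Then $2B_0<2\beta_1'\beta_2'<\beta_1'+\alpha'<1$.

Apply Lemma 4.1 to the three triangles with one edge from level $\ell+1$ and two from level $\ell$. Each has gain $1/b_\ell$. Multiplying the three forced inequalities gives $B_{\ell+1}B_\ell^2>1$ for even $\ell$ and $B_{\ell+1}B_\ell^2<1$ for odd $\ell$. Therefore $B_T<2^{-2^T}$.

Finally, add the edges $t_i=\mathbf e_i+\kappa\mathbf e_{i+1}$, where $\kappa>b_T^{-1/2}$. Apply Lemma 4.1 to the three triangles with two of these edges and one from level $T$. This forces $B_T(\kappa_1'\kappa_2'\kappa_3')^2>1$, so
$$\kappa_1'\kappa_2'\kappa_3'>2^{2^{T-1}}. \tag{3}$$

**The MDP.** Let $\mu=4\kappa^2z_1-2\kappa z_2+z_3$. For large $\kappa$, this form is nonzero on every test. If a form of the system is proportional to $\mu$, perturb it without changing any prescribed sign.

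Add the tests $\mathbf e_2$, $\mathbf e_3$ and $\mathbf e_1\pm\delta\mathbf e_2$. Choose $\delta>0$ so small that $\mu$, and every form with a nonzero first coefficient, has the sign of that coefficient on the last two tests.

On the plane $\mu=1$, use the coordinates $X=-2\kappa z_2$ and $Y=z_3$. Then $z_1$ is a positive multiple of $1-X-Y$. Represent each test $t$ by the point $t/\mu(t)$. The points of $t_1,t_2,t_3$ are $(-1,0)$, $(2,-1)$ and $(0,\eta)$, where $\eta=1/(1+4\kappa^3)$.

The actions are the restrictions of $z_1,z_2,z_3$ and of all forms to this plane, together with two more affine functions for each test. Their zero lines pass through the point of the test, one with negative slope and one with positive slope. For $t_3$, let the line of negative slope also pass through $(2,0)$. Assign lines of finite negative slope to state 1 and all other lines to state 2. In particular, $z_1$ belongs to state 1, and $z_2,z_3$ belong to state 2.

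Up to scaling, the linear parts at state 1 are $-sX-Y$ with $s>0$. At state 2 they are $bY-aX$ with $a,b\ge0$ and $a+b>0$. Choose $0<\rho<K$ with $\rho<s<K$ for all the values $s$ that occur, and substitute
$$X=V_2,\qquad Y=(K-\rho)V_1-KV_2.$$
The coefficients at the other state become $K-s>0$ and $b(K-\rho)\ge0$. The coefficient sums become $\rho-s<0$ and $-a-b\rho<0$. The family is therefore realizable, and it has $O(T)$ actions.

**Equivalent MDPs.** No test is a multiple of $\mathbf e_1$. Hence each test $t$ has a policy $\pi_t$, located at its point, that contains the action $z_i$ whenever $t_i=0$ and otherwise uses the two lines added for $t$. In an equivalent MDP with horizon $H$, put
$$t'=\operatorname{sign}(\mu(t))\,\big(z_1'(\pi_t),z_2'(\pi_t),z_3'(\pi_t)\big).$$
By (2), $t'$ has the signs of $t$. These vectors span $\mathbb R^3$, so $z_1',z_2',z_3'$ are a basis of the affine functions on the value plane.

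The action coming from a form $x$ thus has function $x'(z_1',z_2',z_3')$ for some linear form $x'$. By (2), $x'(t')$ has the sign of $x(t)$ whenever $x(t)\ne0$. The last four tests show that nonzero coefficients keep their signs, since $\mathbf e_1$ is a positive combination of the copies of $\mathbf e_1\pm\delta\mathbf e_2$. We have obtained a copy of the system.

Now switch $\pi_{t_i}$ to the action $z_i$:

| $i$ | Point before | Point after | Function changing sign |
|---|---|---|---|
| 1 | $(-1,0)$ | $(1,0)$ | $z_2$ |
| 2 | $(2,-1)$ | $(0,1)$ | $z_3$ |
| 3 | $(0,\eta)$ | $(2,0)$ | $z_1$ |

Lemma 3.4 gives $|z_{i+1}'(\pi_{t_i})/z_i'(\pi_{t_i})|\le H$. The product of these three ratios is $\kappa_1'\kappa_2'\kappa_3'$, so (3) gives $3\log H>2^{T-1}$. Take $T=\Omega(k)$ and add actions as in Appendix A.3. ∎

## 5 Lower Bound for Many States

### 5.1 Our Approach

**Theorem 5.1.** *There are constants $c,n_0>0$ such that, for all $n\ge n_0$ and $k\ge2$, some nondegenerate rational MDP with $n$ states and $k$ actions per state has $\log H^*\ge n^{cn^2k}$.*

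We show that an MDP of this size can hold $\Theta(n^2k)$ edge weights and force a sparse system of linear inequalities among them. Repeated doubling would then give $\log H^*\ge2^{\Omega(n^2k)}$.

To replace the base $2$ by $n$, we use Fact A. It multiplies a quantity by $L^{\Omega(L)}$ using $O(L)$ variables, but it needs $2^L$ inequalities. We cannot afford an action for each of them. Instead, each inequality is checked by policies that multiply gains along a path. The paths must have no shortcuts, although the underlying graph is dense. Fact B supplies such a graph.

### 5.2 From sign systems to MDPs

A sign system in $\mathbb R^d$ is **admissible** if it has the following two properties.

**(A1)** Each coordinate $s$ is assigned $k-1$ of the forms, called its **working forms**. The family whose actions at state $s$ are $z_s$ and these forms is realizable. The remaining forms, including $\phi$, are called **sensors**.

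**(A2)** Coordinates $1,2,3$ form a **core**: for some $\beta>0$ and each $i$ modulo $3$, the system contains

- the working form $z_{i+1}+(\beta+4)z_i$ at coordinate $i+1$;
- the sensor $x_i=-(\beta+1)z_i-z_{i+1}$;
- an edge $i\to i+1$ of gain $\beta_i=\beta$, marked with $x_i$.

A **channel** is a vector $v$ with an entry $v_x$ for each form $x$. It **carries** a test $t$ if there is a set $S_t$ of working forms, one at each coordinate in the support of $t$, such that:

- $v_x=x(t)$ for $x\in S_t$;
- $v_x$ lies strictly between $0$ and $x(t)$ for every other form $x$ marked with $t$.

Every test is carried by some channel, and one channel may carry many tests.

**Lemma 5.2.** *Suppose that an admissible system has $J$ sensors and that $J'$ channels suffice to carry its tests. There is a nondegenerate rational MDP with $O(d+J'+J/k)$ states and $k$ actions per state such that every equivalent MDP of horizon $H$ yields a copy with $\beta_1'\beta_2'\beta_3'<H^3$.*

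*Proof.* Add the tests $\mathbf e_1,\dots,\mathbf e_d$. Mark each with all forms that are nonzero on it, and give each its own channel. The signs of coefficients are now covered by marked pairs.

**The MDP.** We use the coordinates $z_1,\dots,z_d$, a coordinate $o$, and two coordinates $h_v^+,h_v^-$ for each channel $v$. Every state has a **base action**, whose function is its coordinate. The states $o$ and $h_v^\pm$ also have the actions $1-o$ and $1-h_v^\pm$. For small $\epsilon>0$, define
$$f_x=x(z)-\sum_vv_x(h_v^+-h_v^-)+\epsilon(2o-1),\qquad g=3-2o-2\sum_v(h_v^++h_v^-).$$

If $x$ is a working form at $s$, then $f_x$ is an action at $s$. Place $g$ and the functions of the sensors at $\lceil(J+1)/(k-1)\rceil$ further states, adding to each function the coordinate of its state. Every policy considered below uses the base actions at these further states, so the added terms vanish. Fill unused action slots with duplicates. By Lemma 2.1(2), the family is realizable.

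Consider an MDP equivalent to $\mathcal M_f$, with the functions $f'$ from (2). The functions of the base actions form an affine coordinate system on its value space. Let $Z(\pi)$ be the position of $V^\pi$ in these coordinates. We name a policy by its non-base actions, so $Z(\emptyset)=0$.

Since $f_x'(\emptyset)<0<g'(\emptyset)$, there is $\lambda_x>0$ such that
$$\bar x=f_x'+\lambda_xg'$$
is linear. Let $x'$ be the restriction of $\bar x$ to the $z$-coordinates.

**Coefficients at the auxiliary states.** At the policy $\{o\}$, both $f_x$ and $g$ are positive. Hence $\bar x$ has a positive coefficient at $o$.

Let $h$ be one of the $h_v^\pm$, and suppose that its coefficient in $f_x$ is nonzero. If it is positive, then $f_x$ and $g$ are positive at $\{h\}$, so the coefficient in $\bar x$ is positive. If it is negative, then $f_x$ and $g$ are negative at $\{h,o\}$. Both nonzero coordinates of this policy are positive, and so is the coefficient at $o$. Hence the coefficient of $\bar x$ at $h$ is negative. In both cases its sign is preserved.

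**Tests.** Let $v$ carry $t$, and put $\pi^\pm=S_t\cup\{h_v^\pm\}$. In the original family these policies have $z=\pm t+O(\epsilon)$ and $g=1$. Define
$$D=\frac{Z(\pi^+)}{g'(\pi^+)}-\frac{Z(\pi^-)}{g'(\pi^-)}.$$
The $z$-part $t'$ of $D$ has the signs of $t$. The only other nonzero coordinates of $D$ are a positive one at $h_v^+$ and a negative one at $h_v^-$. Moreover,
$$\bar x(D)=\frac{f_x'(\pi^+)}{g'(\pi^+)}-\frac{f_x'(\pi^-)}{g'(\pi^-)}.$$

Let $(x,t)$ be marked, and let $\sigma$ be the common sign of $x(t)$ and $v_x$. If $x\in S_t$, then $\bar x(D)=0$. Otherwise $f_x(\pi^\pm)=\pm(x(t)-v_x)+O(\epsilon)$ has sign $\pm\sigma$, so $\sigma\bar x(D)>0$. The coordinates $h_v^+$ and $h_v^-$ both contribute terms of sign $-\sigma$ to $\bar x(D)$. In either case, therefore, $\sigma x'(t')>0$. We have obtained a copy.

**The core.** Let $\pi_i$ use the working forms of (A2) at $i$ and $i+1$, and base actions elsewhere. At this policy,
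$$z_i=\epsilon,\qquad z_{i+1}=-(\beta+3)\epsilon,\qquad f_{x_i}=\epsilon,\qquad g=3.$$
Thus $Z(\pi_i)$ is a positive multiple of $\mathbf e_i-\zeta_i\mathbf e_{i+1}$ for some $\zeta_i>0$, and $x_i'$ is positive on it. The form $x_i'$ is negative on $\mathbf e_i-\beta_i'\mathbf e_{i+1}$ and has a negative coefficient at $i+1$. Hence $\beta_i'<\zeta_i$.

Switching state $i$ to its base action changes $z_{i+1}$ to $\epsilon>0$. Lemma 3.4 therefore gives $\zeta_i\le H$. Multiplying over $i$ proves the claim, since normalizing the copy does not change the product. ∎

### 5.3 Construction and Analysis

Let $N$ be as in Fact B, and let $L$ be the power of two in $(N^{1/4}/2,N^{1/4}]$. All implied constants are independent of $N$ and $k$. We need three more lemmas.

**Lemma 5.3.** *Suppose that a sign system has $O(N)$ coordinates, each incident with $O(Nk)$ edges. Consider strict homogeneous linear inequalities in edge weights and auxiliary variables, with integer coefficients whose absolute values sum to $O(N^2k)$. Suppose that the actual weights satisfy them for some values of the auxiliary variables.*

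*We can force this property by adding coordinates, edges, marks with $\phi$, and forms from Lemma 4.1. The bounds on coordinates and degrees remain valid. The cycles used have length at most six, and each edge lies on $O(1)$ of them.*

*Proof.* See Appendix A.4. ∎

An **amplifier** has an input $y$, an output $\hat y$, and internal variables $y_i^+,y_i^-$ for $0\le i\le L$. With $F$ from Fact A, its inequalities are
$$y_i^++y_i^->0,\qquad \hat y>y_i^+,\qquad \hat y>-y_i^+\qquad(0\le i\le L), \tag{4}$$
$$y+\sum_{i=0}^Ly_i^{-F(\xi)\xi_i}<0\qquad(\xi\in\{\pm1\}^L). \tag{5}$$
The superscript in (5) is read as a sign.

**Lemma 5.4.** *An amplifier has a solution for every input $y>0$. Every solution with $y>0$ satisfies $\hat y\ge L^{L/4}y$.*

*Proof.* For existence, let $(y_i^+)$ be a large multiple of a solution in Fact A. Take $y_i^-$ slightly above $-y_i^+$, and take $\hat y$ large.

In any solution, (4) and (5) give $F(\xi)\sum_i\xi_iy_i^+>y$ for all $\xi$. Rounding the numbers $(L+1)y_i^+/y$ to the nearest integers therefore gives an integer solution in Fact A. Hence $(L+1)\hat y/y+1/2\ge L^{L/3}$, which proves the claim for large $L$. ∎

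A directed path is **induced** if no other arc joins two of its vertices.

**Lemma 5.5.** *There is a bipartite digraph $G$ with $O(N)$ vertices, vertices $s_{\rm in},s_{\rm out}$ on opposite sides, and at least $N^2/(10L)$ disjoint **blocks** of $2L+3$ arcs each, with the following property. Any $L+2$ arcs of a block lie on an induced path from $s_{\rm in}$ to $s_{\rm out}$ that has exactly $K=4L+11$ arcs and contains no other arc of any block.*

*Proof.* Let $U$ and $\bar U$ be two copies of the vertex set in Fact B. Turn each edge into one arc from $U$ to $\bar U$, choosing its orientation arbitrarily. The matchings remain induced. Color each copy with colors $1,\dots,R$, where $R=\sqrt N$, using every color $R$ times. Write $\chi$ for the coloring.

A block consists of $2L+3$ arcs of one matching whose tails have distinct colors and whose heads have distinct colors. Choosing an arc excludes at most $2R$ arcs of its matching. We can therefore extract blocks greedily until each matching has at most $2R(2L+3)$ arcs left. In total, $O(N^{1.85})$ arcs are left, which gives the required number of blocks.

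Add a vertex $u_0$ of color $0$ to $U$, a vertex $s_{\rm out}$, and the arc $u_0\to s_{\rm out}$. Add vertices $b_\rho$ and $q_{\rho,\rho'}$ for $0\le\rho,\rho'\le R$, with the arcs
$$\bar u\to b_{\chi(\bar u)}\quad(\bar u\in\bar U),\qquad b_\rho\to q_{\rho,\rho'},\qquad q_{\rho,\chi(u)}\to u\quad(u\in U).$$
Put $s_{\rm in}=b_0$. One side of the bipartition consists of $U$ and the vertices $b_\rho$.

For arcs $u_i\to\bar u_i$ of one block, $1\le i\le L+2$, take the path
$$b_0\to q_{0,\chi(u_1)}\to u_1\to\bar u_1\to b_{\chi(\bar u_1)}\to q_{\chi(\bar u_1),\chi(u_2)}\to u_2\to\cdots\to u_0\to s_{\rm out}.$$
It has $4(L+2)+3$ arcs. Its vertices span no additional arc from $U$ to $\bar U$, because the matching is induced. They span no additional arc of another kind, because the colors on each side of the block are distinct. ∎

*Proof of Theorem 5.1.* We build an admissible system whose coordinates include the vertices of $G$.

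**Step 1: weights and sparse inequalities.** For each arc $j\to s$ of $G$ and each **layer** $\iota\in\{1,\dots,k-1\}$, take an edge from $j$ to $s$. Assign an amplifier to each pair of a block and a layer. Label its $2L+3$ edges by the input and the internal variables of that amplifier. Let $y_e$ be the label of an edge $e$, with $y_e=0$ if it has no label.

There are $T\ge(k-1)N^2/(10L)$ amplifiers. Order them, and identify each output with the next input. Let $y_{\rm first}$ be the first input and $y_{\rm last}$ the last output. By Lemma 5.4, we can fix a solution of all of them with $y_{\rm first}=5$.

For a large $\Lambda$ and a small $\delta>0$, give $e$ the weight $w_e=y_e-\Lambda+\delta$. Then add:

- an edge $e_*$ from $s_{\rm in}$ to $s_{\rm out}$, of weight $w_*=-K\Lambda-\delta$;
- three coordinates with the two edges, the test and the forms of Lemma 4.2, the edges having weights $w_a=w_b=-2$;
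- three coordinates forming a core, with $\log\beta>y_{\rm last}$.

Treat $\Lambda$ and the amplifier variables as auxiliary variables. Apply Lemma 5.3 to all inequalities (4), together with
$$w_e>y_e-\Lambda,\qquad w_*<-K\Lambda,\qquad y_{\rm first}+w_a+w_b>0,\qquad\log\beta_i>y_{\rm last}. \tag{6}$$

**Step 2: working forms.** Let $\sigma_s=\pm1$ indicate the side of a vertex $s$ of $G$, with $\sigma_{s_{\rm in}}=1$. Put $M^\iota_{sj}=2^{w_e+\delta}$ if $j\to s$ is an arc whose edge in layer $\iota$ is $e$. For all other distinct vertices $j,s$, put $M^\iota_{sj}=\nu$, where $\nu>0$ is small. The working forms at $s$ are
$$x_{s,\iota}=z_s-\sigma_s\sum_{j\in G,\ j\ne s}M^\iota_{sj}\sigma_jz_j .$$
Mark $x_{s,\iota}$ with each edge $e$ of layer $\iota$ entering $s$. Its value there is $M^\iota_{sj}-2^{w_e}>0$. Add the sensor
$$x_*=\tau z_{s_{\rm in}}+z_{s_{\rm out}},\qquad\tau=2^{w_*-\delta},$$
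and mark it with $e_*$, on which it is negative.

At each core coordinate, use $k-1$ duplicates of the form in (A2). At each remaining coordinate $s$, use $k-1$ duplicates of $z_s$.

We check (A1). For large $\Lambda$ and small $\nu$, all row sums of the matrices $M^\iota$ are below $1$. The functions $-\sigma_sz_s$ and $-\sigma_sx_{s,\iota}$ are then regular in the variables $\sigma_sz_s$.

For the core, put $B=\beta+4$ and substitute $z_1=V_1$, $z_2=V_2-BV_1$, $z_3=B^2V_1-V_3$. Up to sign, the functions at the three states become
$$\{V_1,\ (1+B^3)V_1-BV_3\},\qquad\{V_2-BV_1,\ V_2\},\qquad\{V_3-B^2V_1,\ V_3-BV_2\}.$$
All six are positive at $\big(1,\ B+\frac1{3B^2},\ B^2+\frac2{3B}\big)$. After this vector is rescaled to $(1,1,1)$, their negatives are regular. Lemma 2.1(2) now gives (A1).

**Step 3: the long inequalities.** Each inequality (5) involves $L+2$ edges from one block in one layer $\iota$. Let $P$ be the path given by Lemma 5.5. Since $\sum_{e\in P}y_e<0$, we can choose $\delta$ so that, for all these paths,
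$$\prod_{(j\to s)\in P}M^\iota_{sj}=2^{\sum_{e\in P}y_e-K\Lambda+2K\delta}<\tau .$$

Put $\rho_{s_{\rm in}}=1$ and $\rho_s=\nu$ for the other vertices. The equations
$$V_s=\rho_s+\sum_{j\in P,\ j\ne s}M^\iota_{sj}V_j\qquad(s\in P)$$
have a unique solution, and it is positive. Add the **path test** $t$ with $t_s=\sigma_sV_s$ on $P$ and zeros elsewhere. Then $x_{s,\iota}(t)=\sigma_s\rho_s$ for $s\in P$.

Since $P$ is induced, letting $\nu\to0$ gives $V_{s_{\rm in}}\to1$ and $V_{s_{\rm out}}\to\prod_{P}M^\iota_{sj}$. Hence $x_*(t)>0$ for small $\nu$. Mark $t$ with $x_*$ and with $x_{s,\iota}$ for all $s\in P$.

Consider a copy. Scale $x'_{s,\iota}$ to have coefficient $1$ at $s$, and $x_*'$ to have coefficient $1$ at $s_{\rm out}$. The numbers $M'_{sj}$ that replace $M^\iota_{sj}$ are all positive. For an edge $e$ of $P$ from $j$ to $s$, the marked pairs therefore give
$$|t_s'|>\sum_{l\in P,\ l\ne s}M'_{sl}|t_l'|\ge M'_{sj}|t_j'|>2^{w_e'}|t_j'|.$$
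The marks with $x_*$ give $|t'_{s_{\rm out}}|<\tau'|t'_{s_{\rm in}}|<2^{w_*'}|t'_{s_{\rm in}}|$. Multiplying along the path yields $\sum_{e\in P}w_e'<w_*'$.

Let $y'$ and $\Lambda'$ be the auxiliary values supplied by Lemma 5.3. By (6),
$$\sum_{e\in P}y_e'-K\Lambda'<\sum_{e\in P}w_e'<w_*'<-K\Lambda'.$$
Thus these values satisfy every inequality (5), as well as (4).

Lemma 4.2 gives $2^{w_a'}+2^{w_b'}<1$, so $w_a'+w_b'<-2$ and $y'_{\rm first}>2$. Applying Lemma 5.4 to each amplifier in turn, we find that every normalized copy satisfies
$$\log\beta_i'>y'_{\rm last}\ge L^{TL/4}\ge L^{(k-1)N^2/40}\qquad(i=1,2,3). \tag{7}$$

**Step 4: sensors and channels.** Apart from $O(1)$ sensors, all sensors come from the cycles in Lemma 5.3. Each such cycle has at most six vertices, and each coordinate lies on $O(Nk)$ of them. Greedy coloring partitions the cycles into $O(Nk)$ classes of vertex-disjoint cycles.

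Replace the sensors in each class by their sum. This preserves their marked values and their nonzero coefficients, so (7) is still forced. There are now $O(Nk)$ sensors, and each merged sensor is marked with $O(N)$ edges.

One channel carries all path tests: its entry at $x_{s,\iota}$ is $\sigma_s\rho_s$, and its entry at $x_*$ is a sufficiently small positive number.

Call the other tests **short**. Each short test has at most three nonzero coordinates and is marked with $O(1)$ forms. Each coordinate is in the support of $O(Nk)$ short tests. Choose the sets $S_t$ evenly among the $k-1$ working forms at each coordinate. Say that $t$ **uses** $x$ if $x\in S_t$ or $(x,t)$ is marked. Then every form other than $\phi$ is used by $O(N)$ short tests.

Greedy coloring partitions the short tests into $O(N)$ classes in which no two tests use the same form other than $\phi$. Split each class according to the sign of $\phi(t)$. One channel carries each resulting class. For its tests $t$, set $v_x=x(t)$ if $x\in S_t$, and $v_x=x(t)/2$ for the other forms $x\ne\phi$ used by $t$. Let $v_\phi$ be small and of the common sign.

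**Conclusion of the proof.** Lemma 5.2 gives an MDP with at most $C_1N$ states, for an absolute constant $C_1$. By (7), it has $\log H^*\ge L^{(k-1)N^2/40}$. Choose the largest $N=C_0^{2j}$ with $C_1N\le n$, and add states as in Appendix A.3. Since $N=\Omega(n)$ and $L=\Omega(n^{1/4})$, the bound is $n^{\Omega(n^2k)}$. ∎

## 6 Conclusion

Discount reduction can improve the guarantees for particular MDPs. In the worst case, however, the improving actions alone force a horizon of $2^{n^{\Theta(nm)}}$. This holds even for two states, where PI itself needs at most $m$ steps. A reduction that makes $\log H$ polynomial for all MDPs must therefore change the states or actions, or give up some of the policy improvement structure. We leave open how large a horizon can be forced by a single run of PI.

## A Proofs

### A.1 Proof of Lemma 2.1

(1) Scale the functions so that all coefficients are at least $-1$. Choose $\gamma$ so that all coefficient sums are at most $\gamma-1$. Now multiply each function by a factor in $(0,1]$ to make its sum exactly $\gamma-1$. After $1$ is added to the coefficient at $\mathrm{st}(a)$, the coefficients are nonnegative and sum to $\gamma$. They define $\gamma p^a$, and the constant term defines $r^a$.

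(2) We may assume that both families are regular. Let $-\delta_b<0$ be the coefficient sum of $f_b$, and substitute
$$z=K_2\bar z-K_1\Big(\sum_iy_i\Big)\mathbf 1.$$
In $f_b+\psi_b$, this adds $K_1\delta_b$ to the coefficient of each $y_i$. Choose $K_1$ so that all these coefficients are nonnegative. The coefficients of $\bar z$ have the required signs and sum to $-K_2\delta_b$. For large $K_2$, every total sum is negative. ∎

### A.2 Proof of the upper bound in Theorem 3.2

Use the $nm+m+2$ variables $q_i^a=\gamma p_i^a$, $r^a$, $\gamma$ and $H$. They describe an MDP with horizon $H$ exactly when
$$q_i^a\ge0,\qquad\sum_iq_i^a=\gamma,\qquad0<\gamma<1,\qquad H(1-\gamma)=1.$$
Let $Q_\pi$ have the rows $q^a$ for $a\in\pi$. Under these conditions $\det(I-Q_\pi)>0$, and the Schur complement formula gives
$$\det(I-Q_\pi)\,\mathrm{adv}(a,\pi)=\det\begin{pmatrix}I-Q_\pi&r_\pi\\ \mathbf e_{\mathrm{st}(a)}^{\top}-q^a&r^a\end{pmatrix}.$$
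The right side is a polynomial of degree at most $n+1$, with integer coefficients of $O(n\log n)$ bits.

In total we have $mk^n+O(nm)$ polynomials. Any point at which they have the same signs as at $\mathcal M$ describes an equivalent MDP. By Fact C, there is such a point with
$$\log H\le O\big(n\log(nk)\big)\,(n+1)^{O(nm)}=n^{O(nm)}.\qquad∎$$

### A.3 Adding actions and states

Suppose that we add actions to $\mathcal M$. Deleting them from any MDP equivalent to the extension gives an MDP equivalent to $\mathcal M$, with the same discount factor. So $H^*$ does not decrease.

Now add a state $s$ that has only self-loops and cannot be reached from the old states. Consider an MDP with discount factor $\gamma$ that is equivalent to this extension. Fix an action $b$ at $s$ and solve $\mathrm{adv}(b,V)=0$ for $V(s)$. The result is an affine function of the other values, with nonnegative coefficients whose sum is at most $1$.

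Substitute it into the advantages of the old actions. This gives a regular family with coefficients at least $-1$ and coefficient sums at most $\gamma-1$. Its signs at all policies are those of $\mathcal M$. By Lemma 2.1(1), some MDP equivalent to $\mathcal M$ has discount factor $\gamma$. Again $H^*$ does not decrease.

If $\mathcal M$ is nondegenerate and rational, choose the extension rational. A small generic rational perturbation of the rewards then makes it nondegenerate and keeps the old signs. ∎
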